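# Deferral Chains and Optimal Policies for Finite Horizon Bandit Scheduling Problems with Applications to Sensor Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give optimality conditions for finite horizon Markov decision problems with terminal reward and finitely many decisions. The checkable conditions of Washburn and Schneider require a recommended decision to remain recommended after a different decision is taken. We show that a chain of such deferrals is enough, and that the chain may pass through virtual decisions added to the problem. In this form the conditions are necessary as well as sufficient. For identical processes that are frozen when unobserved, we also give a sufficient test for a priority rule that involves only one process. We apply the results to the classification of independent binary objects with arbitrary priors, using any symmetric sensor and one measurement per step. At every horizon, measuring the least certain object stochastically maximizes the number of correct classifications and minimizes the expected posterior entropy.

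## 1. INTRODUCTION

Consider a sensor that must divide a fixed number of measurements among several objects, a labeling service that must choose which item to check again, or a monitor that must choose which data stream to sample. Each is a finite horizon Markov decision problem (MDP) in which one of several processes is selected at each time. Such problems are bandit problems, called restless when the unselected processes also move [16]. Their state spaces grow exponentially with the number of processes, so one wants to prove that a simple rule is optimal without solving the dynamic program.

Several results of this kind are known. The Gittins index rule is optimal for frozen processes under geometric discounting [8], [14], but generally not over a finite horizon. Myopic rules are optimal for certain bandits with two possible reward laws [2], [3], [7], [12] and for positively correlated channels [1]; see [11] for a review. Castañón [4] proved that, in searching for one target with a symmetric sensor, either of the two most likely locations is an optimal choice. For several targets, [6] and [13] give asymptotically optimal sampling rules. For budgeted labeling, [5] develops approximate policies.

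Washburn and Schneider [15] gave general conditions. They proved that a strategy is optimal if it is optimal at the last step, the transitions commute, and its decisions are deferrable. They deduced that measuring the least certain object maximizes the expected number of correct classifications when every prior is 1/2 and the sensor has a binary output with symmetric errors. They also noted that their conditions reach only special cases of the results in [3], [4], [9], and asked for a generalization. The obstacle is that their checkable conditions forbid one process to overtake another in a single step.

This paper removes that restriction. Theorem 1 replaces deferrability by a chain of deferrals in an extension of the MDP. It contains the theorem of [15], needs commutativity only along the chain, and has a converse. Theorems 2 and 3 give conditions for scheduling problems that can be checked on a single process. The idea that two equally good decisions can stand in for each other goes back to [4], and the interchange of blocks of decisions behind Theorem 3 is that of [8], [14].

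Our main application is the classification problem of [15], which we solve for arbitrary independent priors and every symmetric sensor. We show that the least certain object is the right choice for the whole distribution of the number of errors. We also characterize the smooth additive scores for which it is always the right choice. To our knowledge these results are new.

Section 2 states the general conditions, Section 3 specializes them to scheduling, and Section 4 treats classification and search. Proofs are collected in the Appendix.

## 2. NECESSARY AND SUFFICIENT CONDITION

Let $(\mathbb X,\mathbb U,p_u,R,T)$ be an MDP with standard Borel state space $\mathbb X$, finite decision set $\mathbb U$, transition kernels $p_u$, and horizon $T$. The terminal reward $R:\mathbb X\to(-\infty,\infty]$ is Borel and bounded below. Write $P_uf(x)=\int f(y)\,p_u(dy\mid x)$. The dynamic programming equations are

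$$V(\cdot,T)=R,\qquad V_u(\cdot,t)=P_uV(\cdot,t+1),\qquad V(\cdot,t)=\max_uV_u(\cdot,t).\tag{1}$$

**DEFINITION 1** A **strategy set** $\Phi$ assigns, measurably, a nonempty set $\Phi(x,t)\subset\mathbb U$ to each state $x$ and time $t<T$. It is **optimal** if $V_u(x,t)=V(x,t)$ whenever $u\in\Phi(x,t)$. It is **terminally optimal** if this holds at $t=T-1$.

**DEFINITION 2** For $t\le T-2$, write $v\to u$ at $(x,t)$ if

$$u\in\Phi(y,t+1)\quad\text{for }p_v(\cdot\mid x)\text{-almost every }y\tag{2}$$

and

$$P_vP_uf(x)=P_uP_vf(x)\quad\text{for all Borel }f\ge0.\tag{3}$$

The strategy set is **chain deferrable** if, at each $(x,t)$ with $t\le T-2$, every $u\in\Phi(x,t)$ can be reached from every $v\ne u$ by a chain $v\to\cdots\to u$.

**DEFINITION 3** An **extension** is an MDP $(\tilde{\mathbb X},\tilde{\mathbb U},\tilde p_u,\tilde R,T)$ with $\mathbb X\subset\tilde{\mathbb X}$ and $\mathbb U\subset\tilde{\mathbb U}$, such that $\tilde R(x)=R(x)$ and $\tilde p_u(\cdot\mid x)=p_u(\cdot\mid x)$ for $x\in\mathbb X$, $u\in\mathbb U$. The added decisions are called **virtual**.

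**THEOREM 1** *A strategy set $\Phi$ is optimal if and only if some extension has a terminally optimal, chain deferrable strategy set $\tilde\Phi$ with $\Phi(x,t)\subset\tilde\Phi(x,t)$ for all $x\in\mathbb X$ and $t<T$.*

**REMARK 1** The checkable conditions of [15] require (3) everywhere. They require (2) for every $u\in\Phi(x,t)$ and every $v\ne u$, except that in symmetric problems a process $v$ in the same state as $u$ is exempt. The formal definition in [15] exempts every $v$ with $V_v\le V_u$, which cannot in general be checked without $V$.

Our proof uses an arrow $v\to u$ only through the inequality $V_v\le V_u$. An arrow may therefore be added whenever that inequality is known for another reason. With this convention, the theorem of [15] is the case of no extension and chains of length one.

**REMARK 2** The extension that proves necessity is built from the value function. It shows that the conditions exclude no optimal strategy, but it is not an algorithm. The extension used in our applications is simple: it adds one fictitious process.

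The following example shows that chains and virtual decisions are both needed. Two objects have probabilities $2/3$ and $3/4$ of belonging to class 1. A binary sensor errs with probability $1/4$, two measurements remain, and the reward is the expected number of correct classifications. By Proposition 1 below, it is optimal to measure the first object.

Measuring the second object instead may move its probability to $1/2$. The last measurement then gains $1/12$ on the first object and $1/4$ on the second. Hence the arrow $2\to1$ is impossible for any terminally optimal strategy set, in any extension. The checkable conditions of [15] fail, and a chain from 2 to 1 must pass through a virtual decision.

## 3. APPLICATIONS TO SENSOR MANAGEMENT PROBLEMS

Suppose there are $n$ processes with a common Borel state space $\mathbf X\subset\mathbb R$, and each decision selects one of them. The selected process moves according to a kernel $p$. Let $E_x$ denote expectation for a chain $X_0=x,X_1,\dots$ with this kernel, and put $p\varphi(x)=E_x\varphi(X_1)$. A *ranking* is any ordering of the processes by nonincreasing state, and $\vee$ and $\wedge$ denote maximum and minimum.

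First suppose that the reward depends on the best $k$ processes.

**THEOREM 2** *Let $\mathbf X\subset[0,\infty)$ and $E_xX_1<\infty$ for all $x$. Suppose each unselected process moves from $x$ to $q(x)$, where $q:\mathbf X\to\mathbf X$ is nondecreasing and commutes with $p$. Assume the exchange condition*

$$E_x[X_1\vee q(y)]=E_y[X_1\vee q(x)],\qquad x,y\in\mathbf X.\tag{4}$$

*Let $R(x)$ be $F$ evaluated at the $k$ largest states. Here $F$ is a symmetric polynomial, affine in each variable, that is nonnegative and nondecreasing on $\mathbf X^k$. Then, for every horizon:*

*(a) If $k<n$, it is optimal to select a process of rank $k$ or $k+1$.*

*(b) If $k=n$ and $\mathbf X$ has a least element $o$ with $q(o)=o$, it is optimal to select a process in the smallest state.*

Condition (4) places no bound on the size of the jumps. It is a form of put–call symmetry; compare [10].

Next suppose that unselected processes are frozen, and that selecting a process in state $x$ earns a bounded Borel gain $g(x)$. An additive terminal reward $\sum_ir(x_i)$, with $r$ bounded, is the case $g=pr-r$. Here a decision can be deferred for a random time.

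We use formal power series in $\beta$, with $\beta^\infty=0$. The order $\succeq$ and all infima are taken coefficientwise. For states $c<a$, let $\tau=\tau_c=\min\{t\ge1:X_t>c\}$ and define

$$A(x)=E_x\sum_{t<\tau}\beta^tg(X_t),\qquad B(x)=E_x\sum_{t<\tau}\beta^t,\qquad H(a,c)=A(c)B(a)-A(a)B(c).\tag{5}$$

**THEOREM 3** *Suppose unselected processes are frozen and $g$ is bounded. Suppose that for each $a$ there are series $J_a(c)\succeq0$, with $J_a(c)=0$ for $c\ge a$, such that*

$$H(a,c)+E_c\Big[\beta^\tau\inf_{c\le c'\le X_\tau}J_a(c')\Big]\succeq J_a(c)\qquad\text{for all }c<a.\tag{6}$$

*Then selecting a process in the smallest state maximizes the expected total gain, for every $n$, every horizon, and all initial states.*

**REMARK 3** For horizon $T$, only coefficients of degree less than $T$ matter. They can be found recursively by imposing equality in (6). For finite $\mathbf X$, the test therefore takes a number of arithmetic operations polynomial in $|\mathbf X|$ and $T$, and independent of $n$.

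**REMARK 4** When $g$ is nonincreasing, the test holds in two familiar cases. The first is when $p$ cannot jump from $a$ to below any state $c<a$, which is the situation covered by [15]. The second is when $p$ is stochastically monotone. This includes independent arms that each have one of two reward laws [2], [3]. Both cases are checked in Appendix C.

## 4. SENSOR MANAGEMENT EXAMPLES

Object $i$ has an unknown class $Z_i\in\{0,1\}$. Given the classes, measurements are independent, and a measurement of object $i$ has density $f_{Z_i}$. Let $\nu$ be the law of

$$\eta=\frac{f_1-f_0}{f_1+f_0}\in[-1,1]$$

under the density $(f_0+f_1)/2$. Then $\eta$ has law $(1+\eta)\nu$ in class 1 and law $(1-\eta)\nu$ in class 0.

The sensor is **symmetric** if $\nu$ is invariant under $\eta\mapsto-\eta$. Examples are the binary sensor of [15], two Gaussian densities with equal variances, and sensors with erasures.

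### A. Binary Classification Problem

Let the $Z_i$ be independent with arbitrary priors, and put $s_i=2\Pr\{Z_i=1\mid\text{data}\}-1$. A measurement moves $s$ to

$$s'=\frac{s+\eta}{1+s\eta},\qquad \eta\sim(1+s\eta)\,\nu(d\eta).\tag{7}$$

For a symmetric sensor, the *confidence* $m_i=|s_i|$ is a Markov chain on $[0,1]$. The **least confidence rule** measures an object with the smallest $m_i$. At the end, each object is assigned its more probable class.

**PROPOSITION 1** *For a symmetric sensor, the least confidence rule maximizes the probability of at least $j$ correct classifications, for every $j$, $n$, $T$, and all priors. If only $k<n$ objects, chosen at the end, are to be classified, the same is true of measuring the $k$th or $(k+1)$st most confident object and finally classifying the $k$ most confident.*

*Conversely, if the least confidence rule maximizes the expected number of correct classifications for $n=2$, $T=1$, and all priors, then the sensor is symmetric.*

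Sensor managers often optimize an information measure instead of an error count. The next result determines when this leads to the same rule.

**PROPOSITION 2** *Let $r$ be continuous on $[0,1]$ and twice continuously differentiable on $[0,1)$. The least confidence rule maximizes $E\sum_ir(m_i(T))$ for all symmetric sensors, priors, $n$, and $T$ if and only if*

$$r'(0)\ge0\quad\text{and}\quad h(m)=(1-m^2)^2r''(m)\ \text{is nonincreasing}.\tag{8}$$

For negative posterior entropy, $r'(0)=0$ and $h=1-m^2$. For the quadratic score $r=m^2$, we have $h=2(1-m^2)^2$. Thus a single rule is optimal for error counts, mutual information, and mean square error.

### B. Search Problem

Suppose instead that exactly $k$ of the $n$ objects are targets, where $1\le k<n$. The prior probability that the target set is $S$ is proportional to $\prod_{i\in S}x_i$, for given weights $x_i>0$. Each measurement of object $i$ multiplies its weight by the likelihood ratio $f_1/f_0$.

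**PROPOSITION 3** *Suppose the sensor is symmetric and $|\eta|<1$ almost surely. For every horizon, measuring the object with the $k$th or $(k+1)$st largest current weight maximizes the probability of identifying the target set exactly.*

For $k=1$ this is Castañón's rule [4].

## 5. CONCLUSION

Chains of deferrals through virtual decisions characterize optimal strategy sets, and they can be exhibited in problems where processes overtake one another. The conditions given here recover the search rule of [4] and the myopic rule for independent arms with two reward laws. They also settle binary classification for independent priors and symmetric sensors.

This answers part of the question raised in [15]. We have not treated the Gauss–Markov scheduling problem of [9], random motion of unobserved processes, or simultaneous measurements. We also do not claim that the test in Theorem 3 is necessary.

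## APPENDIX. PROOFS OF RESULTS

### A. Proof of Theorem 1

*Sufficiency.* Let $\tilde V$ be the value function of the extension. We show by backward induction that $\tilde\Phi$ is optimal there. This holds at time $T-1$ by assumption.

Suppose it holds at time $t+1$, and let $v\to u$ at $(x,t)$. By (2) and the induction hypothesis, $\tilde V(y,t+1)=\tilde P_u\tilde V(\cdot,t+2)(y)$ for almost every successor $y$ under $v$. By (3) and (1),

$$\tilde V_v(x,t)=\tilde P_v\tilde P_u\tilde V(\cdot,t+2)(x)=\tilde P_u\tilde P_v\tilde V(\cdot,t+2)(x)\le\tilde P_u\tilde V(\cdot,t+1)(x)=\tilde V_u(x,t).$$

Values therefore do not decrease along a chain, so every element of $\tilde\Phi(x,t)$ is optimal.

Next, $\tilde V=V$ on $\mathbb X$ at time $T$. If this holds at time $t+1$, then $\tilde V_u(x,t)=V_u(x,t)$ for all $x\in\mathbb X$ and $u\in\mathbb U$. For $u\in\Phi(x,t)\subset\tilde\Phi(x,t)$ we obtain

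$$\tilde V(x,t)=V_u(x,t)\le V(x,t)\le\tilde V(x,t).$$

Equality holds throughout, which continues the induction and shows that $\Phi$ is optimal.

*Necessity.* Put $W_0=R$ and $W_{j+1}=\max_uP_uW_j$. Let $\tilde{\mathbb X}=\mathbb X\times\{0,1,\dots\}$, identify $x$ with $(x,0)$, and set $\tilde R(x,j)=W_j(x)$. The original decisions act on $x$ alone. One virtual decision $*$ increases $j$ by one, so it commutes with every decision. Define

$$\tilde\Phi((x,j),t)=\{*\}\cup\{u\in\mathbb U:P_uW_{j+T-t-1}(x)=W_{j+T-t}(x)\}.$$

This set is terminally optimal by the definition of $W_{j+1}$. At $j=0$ it contains $\Phi(x,t)$, because $\Phi$ is optimal.

Since $*$ always belongs to $\tilde\Phi$, we have $v\to *$ for every $v$. The set $\tilde\Phi$ is unchanged when $j$ and $t$ both increase by one, so $*\to u$ for every $u\in\tilde\Phi((x,j),t)$. Hence $\tilde\Phi$ is chain deferrable. ∎

### B. Proof of Theorem 2

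(a) Let $\Phi(x)$ consist of the processes that have rank $k$ or $k+1$ in some ranking. Fix a ranking, and let $a$ and $b$ be the processes of ranks $k$ and $k+1$.

For a process $v$, let $u(v)$ be the process ranked $k$th among the other $n-1$. Thus $u(v)=b$ if $v$ has rank at most $k$, and $u(v)=a$ otherwise. In particular, $u(a)=b$ and $u(b)=a$. Iterating $v\mapsto u(v)$ therefore leads from any process to both $a$ and $b$.

Selecting $v$ preserves the order of the other processes, because $q$ is nondecreasing. Wherever $v$ lands, $u(v)$ has rank $k$ or $k+1$ in some new ranking. This proves (2), and (3) holds because $p$ and $q$ commute. Hence $v\to u(v)$. As the ranking was arbitrary, $\Phi$ is chain deferrable.

For terminal optimality, write $u=u(v)$. Let $z$ list the states, after applying $q$, of the $k-1$ highest processes other than $v$. Since $F$ is affine in its first argument, (4) gives

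$$P_vR(x)=E_{x_v}F\big(X_1\vee q(x_u),z\big)=E_{x_u}F\big(X_1\vee q(x_v),z\big)\le P_uR(x).$$

The inequality holds because the third expression evaluates $F$ on $k$ of the states that result from selecting $u$, whereas $R$ uses the $k$ largest. Following the same chains shows that $a$ and $b$ are terminally optimal. Theorem 1 now applies.

(b) Add a fictitious process, and identify $x$ with $(o,x)\in\mathbf X^{n+1}$. Let $\tilde R$ be $F$ evaluated at the $n$ largest of the $n+1$ states. Selecting the fictitious process is a virtual decision. The original decisions leave it at $o$, and $\tilde R(o,x)=R(x)$, so this is an extension.

By the proof of (a), the processes of ranks $n$ and $n+1$ form a terminally optimal, chain deferrable strategy set. At $(o,x)$, this set contains every original process in the smallest state. Apply Theorem 1. ∎

### C. Proof of Theorem 3 and Remark 4

Assume $n\ge2$. The *series* of a policy is $\sum_t\beta^tE[\text{gain at time }t]$. Its expected gain over $T$ steps is the coefficient of $\beta^{T-1}$ after division by $1-\beta$.

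Call a policy *greedy* if it always selects a smallest state. Ties occur only between processes in the same state, so all greedy policies have the same series. Let $(1-\beta)G_v(x)$ be the greedy series minus the series of the policy that selects $v$ once and is greedy thereafter. If $G_v(x)\succeq0$ for all $x$ and $v$, then the greedy values satisfy the dynamic programming equations, and the theorem follows.

Put $a=x_v$ and $c=\min_{i\ne v}x_i$. We prove that $G_v(x)\succeq J_a(c)$. If $c\ge a$, both sides vanish. Otherwise choose $u$ with $x_u=c$. A *run* of a process selects it once and continues to select it until its state exceeds $c$. Consider three policies, each of which is greedy after its prescribed runs:

1. a run of $u$;
2. a run of $u$, then a run of $v$;
3. a run of $v$, then a run of $u$.

Policy 1 is greedy. Policy 3 selects $v$ once and is greedy thereafter. After its run of $u$, policy 2 also selects $v$ once and is greedy thereafter.

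When both runs are complete, the elapsed time and the state have the same joint law under policies 2 and 3. Using $1-E_x\beta^\tau=(1-\beta)B(x)$, the difference of their series is

$$A(c)+(E_c\beta^\tau)A(a)-A(a)-(E_a\beta^\tau)A(c)=(1-\beta)H(a,c).$$

Adding the difference between policies 1 and 2 gives

$$G_v(x)=H(a,c)+E_c[\beta^\tau G_v(x')],\tag{9}$$

where $x'$ is $x$ with $x_u$ replaced by $X_\tau$. The new minimum $c'=\min_{i\ne v}x'_i$ lies in $[c,X_\tau]$. Since $\tau\ge1$, each coefficient on the left of (9) involves only lower coefficients of $G_v$ on the right. Induction on the degree, using (6), gives $G_v(x)\succeq J_a(c)$. ∎

For the first case of Remark 4, let $\alpha=p(\{c\}\mid a)$. Then $A(a)=g(a)+\alpha\beta A(c)$ and $B(a)=1+\alpha\beta B(c)$. Hence $H=A(c)-g(a)B(c)\succeq0$, and $J=0$ satisfies (6).

For the second case we use an induction in the manner of [7]. With two processes and $t$ steps left, let $D_t(x,y)$ be the advantage of selecting the first over selecting the second. Commutativity gives

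$$D_1=g(x)-g(y),\qquad D_{t+1}=P_1D_t^+-P_2D_t^-.$$

By induction, $D_t$ is nonincreasing in $x$ and nondecreasing in $y$. It is also antisymmetric, so the greedy rule is optimal for two processes. The two-process series $G$ is therefore $J_a(c)=\sum_{t\ge1}\beta^{t-1}D_t(c,a)^+$. This is nonincreasing in $c$, so the infimum in (6) is attained at $X_\tau$. Then (9) gives (6) with equality.

### D. Proof of Proposition 1

Apply (7) and the identity $|y|\vee|z|=\frac12(|y+z|+|y-z|)$. For the confidence chain this gives

$$E_a[X_1\vee b]=\int|a+\eta|\vee b(1+a\eta)\,d\nu=\frac12\int\big(|a+b+(1+ab)\eta|+|a-b+(1-ab)\eta|\big)\,d\nu.\tag{10}$$

When $\nu$ is symmetric, the right side is symmetric in $a$ and $b$. Thus (4) holds with $q$ the identity.

Under any policy, the classes are independent given the data. The best guess for object $i$ is correct with probability $(1+m_i)/2$. Let $F$ be the probability that at least $j$ of $k$ independent events with these probabilities occur. It is nonnegative, symmetric, and affine and nondecreasing in each $m_i$. Theorem 2, with $o=0$, proves both optimality statements.

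For the converse, one measurement increases the expected confidence by $\gamma(s)=\int|s+\eta|\,d\nu-|s|$. Optimality implies $\gamma(s)\ge\gamma(s')$ whenever $|s|<|s'|\le1$. By continuity, $\gamma$ is even on $[-1,1]$. It vanishes outside this interval because $\nu$ has mean zero. Hence $\int|s+\eta|\,d\nu$ is even in $s$. Its second distributional derivative is twice the reflection of $\nu$, so $\nu$ is symmetric. ∎

### E. Proof of Proposition 2

*Necessity.* Take $n=2$, $T=1$, and $\eta=\pm\delta$. The gain $g=pr-r$ must be nonincreasing. The increment $s'-s=\eta(1-s^2)/(1+s\eta)$ has mean zero. As $\delta\to0$, Taylor's formula gives

$$g(m)=\tfrac12\delta^2h(m)+o(\delta^2)\quad(0<m<1),\qquad g(0)=\delta r'(0)+O(\delta^2).$$

These expansions imply (8).

*Sufficiency.* We reduce to a one-parameter family of scores and then verify (6).

**Step 1: reduction.** Let $\pi(du)=(1-u^2)^{-2}du$ on $[0,1)$. Since $r$ is bounded, the monotone function $h$ tends to zero at 1. Otherwise $r''$ would have a fixed sign and size at least a constant times $(1-m)^{-2}$ near 1, making $r$ unbounded. Thus $\mu=-dh$ is a nonnegative measure with $h(u)=\mu((u,1))$, and

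$$r(m)=r(0)+r'(0)m+\int r_\theta(m)\,\mu(d\theta),\qquad r_\theta(m)=\int_0^\theta(m-u)^+\pi(du).$$

Proposition 1 handles the linear term. It suffices to treat $r=r_\theta$ for a fixed $\theta\in(0,1)$.

The measure $\pi(du)p(dy\mid u)$ is symmetric on $[0,1)^2$. To see this, put $z=\operatorname{artanh}s$ and $\zeta=\operatorname{artanh}\eta$. The signed chain moves from $z$ to $z+\zeta$, and the corresponding joint measure is

$$\frac{\cosh z\,\cosh(z+\zeta)}{\cosh\zeta}\,dz\,\nu(d\eta).$$

This is invariant under $(z,\zeta)\mapsto(z+\zeta,-\zeta)$, and taking absolute values preserves the symmetry. We refer to this property as reversibility.

**Step 2: a formula for $H$.** Fix $c<a$. Put $w(x)=(a-x)^+$ and $M_u(x)=x\vee u$, and define

$$S\varphi(x)=E_x\sum_{t<\tau}\beta^t\varphi(X_t),\qquad \Lambda\varphi=B(a)S\varphi(c)-B(c)S\varphi(a),\qquad \ell(u)=-\Lambda M_u.$$

Then $H=\Lambda g$, and $\Lambda$ annihilates constants. By (10), $pM_u(x)=\int M_y(x)\,p(dy\mid u)$, so $-\Lambda pM_u=p\ell(u)$. Since $g=\int_0^\theta(pM_u-M_u)\,\pi(du)$, we obtain

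$$H(a,c)=\int_0^\theta(\ell-p\ell)(u)\,\pi(du).\tag{11}$$

For $u\ge c$, the function $M_u-u$ vanishes on $[0,c]$. Hence

$$\ell(u)=B(c)w(u),\qquad u\ge c.\tag{12}$$

For $u\le c$ and $x\in\{c,a\}$, telescoping gives $S(M_u-\beta pM_u)(x)=x-E_x[\beta^\tau X_\tau]$, which does not depend on $u$. Therefore $\ell-\beta p\ell$ equals a constant series $\Delta$ on $[0,c]$. Iterating this relation until time $\tau$ and using (12),

$$\ell(u)=\Delta B(u)+B(c)E_u[\beta^\tau w(X_\tau)],\qquad u\le c.\tag{13}$$

The series $B(c)$ has constant term 1 and so is invertible. Comparing (12) and (13) at $u=c$ gives $\Delta=w(c)-E_c[\beta^\tau w(X_\tau)]$.

**Step 3: a lower bound.** Put $\rho=1-E_c\beta^\tau=(1-\beta)B(c)$. We claim that

$$H(a,c)\succeq\int_0^{\theta\wedge c}E_u\big[\beta^{\tau-1}\big(\Delta-\rho\,w(X_\tau)\big);\,X_\tau>\theta\big]\,\pi(du).\tag{14}$$

Suppose first that $\theta\le c$. For $u\le\theta$, (13) gives

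$$\beta(\ell-p\ell)(u)=\Delta-(1-\beta)\ell(u)=E_u\big[\beta^\tau\big(\Delta-\rho\,w(X_\tau)\big)\big].$$

Since $X_\tau>c\ge\theta$, (14) holds with equality.

Now suppose that $c<\theta$. By reversibility, transitions within $[0,\theta]$ cancel in (11), leaving

$$H(a,c)=\iint_{u\le\theta<y}\big(\ell(u)-\ell(y)\big)\,\pi(du)\,p(dy\mid u).$$

For $u>c$, the integrand is $B(c)(w(u)-w(y))\succeq0$. For $u\le c$, use (12), (13), and $1=E_u\beta^\tau+(1-\beta)B(u)$ to write it as

$$B(u)\big(\Delta-\rho\,w(y)\big)+B(c)E_u\big[\beta^\tau\big(w(X_\tau)-w(y)\big)\big].\tag{15}$$

To integrate these two terms, consider the path measure

$$\pi(du_0)\,p(du_1\mid u_0)\cdots p(du_t\mid u_{t-1}),\qquad u_0,\dots,u_t\le c.$$

It is invariant under reversal of the path.

The first term of (15) attaches to each such path the weight $\beta^t$ and a jump from $u_0$ to a point $y>\theta$. After reversal, this is a path that leaves $[0,c]$ at time $t+1$ and lands above $\theta$. The integral of the first term is therefore the right side of (14).

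In the second term of (15), the coefficient of $\beta^{t+1}$ in the integrated expectation is the integral of $w(y')-w(y)$ over paths with a jump from $u_0$ to $y>\theta$ and a jump from $u_t$ to $y'>c$. The part with $y'>\theta$ vanishes, by reversing the path and exchanging $y$ and $y'$. On the remaining part, $y'\le\theta<y$, so $w(y')\ge w(y)$. Since $B(c)\succeq0$, the second term contributes a nonnegative series. This proves (14).

**Step 4: verification of (6).** For $c<a$, define

$$K(c,\xi)=\int_0^{\theta\wedge c}E_u\big[\beta^{\tau_c-1}\big(w(\xi)-w(X_{\tau_c})\big);\,X_{\tau_c}>\theta\big]\,\pi(du).$$

Set $J_a(c)=K(c,c)$ for $c<a$, and $J_a(c)=0$ otherwise. The integrand of $K(c,c)$ is nonnegative, so $J_a\succeq0$. By the formulas for $\Delta$ and $\rho$, inequality (14) reads

$$H(a,c)+E_c[\beta^\tau K(c,X_\tau)]\succeq J_a(c).$$

It remains to show that $K(c,\xi)\preceq J_a(c')$ whenever $c\le c'\le\xi$. If $c'\ge a$, then $w(\xi)=0$ and $K(c,\xi)\preceq0$.

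If $c'<a$, first replace $w(\xi)$ by $w(c')$, which is at least as large. Then discard the paths with $X_{\tau_c}\le c'$, whose contribution is now nonpositive. On the remaining paths, $\tau_c=\tau_{c'}$. These paths are among those counted in $K(c',c')$, with the same nonnegative weights. Hence $K(c,\xi)\preceq J_a(c')$.

Thus (6) holds, and Theorem 3 completes the proof. ∎

### F. Proof of Proposition 3

Let $E^0$ denote expectation when every measurement has density $f_0$, and let $X_i(t)$ be the weight of object $i$. Under any policy, the likelihood ratio of the data for target set $S$, relative to this law, is $\prod_{i\in S}X_i(T)/x_i$. With the best final decision, the probability of success is therefore a constant multiple of

$$E^0\max_{|S|=k}\prod_{i\in S}X_i(T).$$

Under $E^0$, a measurement multiplies the selected weight by $(1+\eta)/(1-\eta)$, where $\eta$ has law $(1-\eta)\nu$. Thus $E^0_aX_1=a$, and

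$$E^0_a[X_1\vee b]=\int a(1+\eta)\vee b(1-\eta)\,d\nu.$$

This is symmetric in $a$ and $b$ because $\nu$ is symmetric. Apply Theorem 2(a), with $q$ the identity and $F$ the product of its arguments. ∎

## REFERENCES

[1] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari. Optimality of myopic sensing in multichannel opportunistic access. *IEEE Transactions on Information Theory*, **55**, 9 (2009), 4040–4050.

[2] J. S. Banks and R. K. Sundaram. A class of bandit problems yielding myopic optimal strategies. *Journal of Applied Probability*, **29** (1992), 625–632.

[3] D. A. Berry and B. Fristedt. *Bandit Problems: Sequential Allocation of Experiments.* Chapman and Hall, 1985.

[4] D. A. Castañón. Optimal search strategies in dynamic hypothesis testing. *IEEE Transactions on Systems, Man, and Cybernetics*, **25**, 7 (1995), 1130–1138.

[5] X. Chen, Q. Lin and D. Zhou. Statistical decision making for optimal budget allocation in crowd labeling. *Journal of Machine Learning Research*, **16** (2015), 1–46.

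[6] K. Cohen and Q. Zhao. Active hypothesis testing for anomaly detection. *IEEE Transactions on Information Theory*, **61**, 3 (2015), 1432–1450.

[7] D. Feldman. Contributions to the "two-armed bandit" problem. *Annals of Mathematical Statistics*, **33** (1962), 847–856.

[8] J. C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, **41**, 2 (1979), 148–177.

[9] S. Howard, S. Suvorova and B. Moran. Optimal policy for scheduling of Gauss-Markov systems. In *Proceedings of the International Conference on Information Fusion*, 2004.

[10] V. N. Kolokoltsov. Stochastic monotonicity and duality of $k$th order with application to put-call symmetry of powered options. *Journal of Applied Probability*, **52** (2015), 82–101.

[11] J. Niño-Mora. Markovian restless bandits and index policies: A review. *Mathematics*, **11** (2023), 1639.

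[12] L. Rodman. On the many-armed bandit problem. *Annals of Probability*, **6** (1978), 491–498.

[13] A. Tsopelakos and G. Fellouris. Ordering sampling rules for sequential anomaly identification under sampling constraints. arXiv:2309.14528.

[14] P. Varaiya, J. Walrand and C. Buyukkoc. Extensions of the multiarmed bandit problem: The discounted case. *IEEE Transactions on Automatic Control*, **30**, 5 (1985), 426–439.

[15] R. B. Washburn and M. K. Schneider. Optimal policies for a class of restless multiarmed bandit scheduling problems with applications to sensor management. *Journal of Advances in Information Fusion*, **3**, 1 (2008).

[16] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, **25A** (1988), 287–298.
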